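# The Optimal Error Exponent of Posterior Matching near Capacity over Positive Discrete Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior matching principle of Shayevitz and Feder requires every channel input to have a prescribed distribution and to be independent of the past outputs. We ask how small the fixed-length error probability can be under this requirement, over discrete memoryless channels with positive transition probabilities. We prove a single-letter lower bound on the error probability of every scheme that obeys the principle. For a capacity-achieving input whose letters have linearly independent output distributions, we construct schemes that obey the principle and attain the exponent of this bound at all rates close enough to capacity. Unless two explicit channel parameters coincide, this optimal exponent is strictly smaller near capacity than that of random coding *without* feedback. For symmetric channels with a uniform input, the loss occurs at every positive rate below capacity. The lower bound rests on the observation that a scheme with i.i.d. outputs cannot produce atypical outputs without noise that is at least as atypical.

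## 1 Introduction

Noiseless feedback makes it possible to reach capacity with very simple codes, such as those of Horstein [2] and of Schalkwijk and Kailath [3]. Shayevitz and Feder [1] traced both to one rule, the *posterior matching principle*. They derived from it a baseline scheme and a large family of variants, and proved that the baseline scheme achieves the mutual information under general conditions. Their error analysis applies below certain rate thresholds, which they could not show to be positive for the binary symmetric channel (BSC). They asked for a sharper analysis, and for the variant with the least error probability.

Later work simplified the achievability proof by a random dither [5], extended the scheme to higher dimensions [6], and studied its optimality for estimation [7]. For fixed-length transmission over a general discrete memoryless channel (DMC), Li and El Gamal [4] analyzed a modified scheme that matches the posterior approximately. Near capacity it attains the exponent of the dependence-testing bound [13]. They asked whether a further modification could reach the sphere-packing exponent at high rates. That exponent is an upper bound for all feedback codes [9], and at high rates it is attained without feedback [8]. A multi-letter formula for the unconstrained feedback reliability function has recently been announced [10]. We know of no earlier converse specific to the principle.

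In this paper we determine the best error exponent that the principle allows near capacity. The result covers DMCs with positive transition probabilities and a capacity-achieving input whose letters have linearly independent output distributions. Every DMC has such an input. The answer is a saddle value of a two-parameter extension of Gallager's function. Near capacity it lies strictly between the exponent of [4] and the sphere-packing exponent, apart from explicitly described cases. The converse half holds at every positive rate and for every input distribution. It covers all the variants in [1], the dithered scheme of [5], and any other way of implementing the principle.

Section 2 sets up the problem, and Section 3 states the results and illustrates them. The lower bound is proved in Section 4 and the scheme is built in Section 5. Section 6 shows that the two meet near capacity, and Section 7 discusses what remains open. Auxiliary proofs are in the Appendix.

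## 2 Preliminaries

### 2.1 Notations and Definitions

Logarithms are natural. Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$ and rows $W_x=W(\cdot|x)$. Let $P$ be an input distribution, with unused letters deleted, and let $(X,Y)\sim P\times W$. **Throughout, we assume that $W(y|x)>0$ for all $x,y$ and that $I(X;Y)>0$.** Write

$$Q(y)=\sum_xP(x)W(y|x),\qquad a(x,y)=\frac{W(y|x)}{Q(y)},\qquad i(x,y)=\log a(x,y).$$

Expectation over $Y\sim W_x$ is denoted by $\mathbb E_x$. The input $P$ achieves the capacity $C$ if and only if $\mathbb E_x\,i(x,Y)$ is the same for all $x$, and this common value is then $C$ [8]. The pair $(P,W)$ is called *balanced* if the whole distribution of $i(x,Y)$ under $W_x$ is the same for all $x$. A symmetric channel with a uniform input is balanced.

### 2.2 Information Theoretic Notions

As in [1], a message point $\Theta_0$ is uniform on $(0,1)$, and a *scheme* sends $X_k=g_k(\Theta_0,Y^{k-1})$. The posterior matching principle requires that $X_k\sim P$, and that $X_k$ be a fixed function of a variable $U$ with two properties: $U$ is independent of $Y^{k-1}$, and $(U,Y^{k-1})$ determines $\Theta_0$ a.s. We call a scheme *matched* if

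$$\mathbb P(X_k=x\mid Y^{k-1})=P(x)\qquad\text{for all }x,k.$$

The outputs of a matched scheme are i.i.d. with distribution $Q$.

We also use codes for a message $M$ that is uniform on $\{1,\dots,N\}$. Such a code draws $X_k$ from a distribution $p_k(\cdot|M,Y^{k-1})$, using fresh private randomness. Let $\pi_k$ be the posterior of $M$ given $Y^k$. The code is *matched* if $\sum_m\pi_{k-1}(m)\,p_k(\cdot|m,Y^{k-1})=P$ always holds. In that case

$$\pi_k(m)=\pi_{k-1}(m)\,\frac{\omega_{k,m}(Y_k)}{Q(Y_k)},\qquad \omega_{k,m}=\sum_xp_k(x|m,Y^{k-1})\,W_x .\tag{1}$$

**Lemma 2.1.**

1. *A scheme obeys the posterior matching principle if and only if it is matched.*
2. *Let $M=\lceil N\Theta_0\rceil$. Matched schemes and matched codes induce the same set of joint distributions of $(M,Y^n)$.*

*Proof.* See the Appendix. ∎

A decoding rule maps $Y^n$ to an open interval $\Delta_n$. Let $p_e^*(n,R)$ be the infimum of $\mathbb P(\Theta_0\notin\Delta_n)$ over all matched schemes and all rules with $|\Delta_n|\le e^{-nR}$. The scheme may depend on $n$ and $R$. Variable-rate rules are included if a longer interval is counted as an error. Define

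$$\underline E(R)=\liminf_{n\to\infty}-\frac1n\log p_e^*(n,R),\qquad \overline E(R)=\limsup_{n\to\infty}-\frac1n\log p_e^*(n,R).$$

### 2.3 A Two-Parameter Gallager Function

For $s\ge0$, $0\le\lambda\le1+s$ and a distribution $P'$ on $\mathcal X$, put $\alpha=1-\frac{\lambda}{1+s}$ and

$$\Lambda(\lambda,s,P')=-\log\sum_yQ(y)\Big[\sum_xP'(x)\,a(x,y)^{\alpha}\Big]^{1+s},\qquad \Lambda(\lambda,s)=\max_{P'}\Lambda(\lambda,s,P').$$

Here $Q$ and $a$ are always computed from $P$. Two familiar exponents are special cases:

$$E_{\rm dt}(R)=\max_{0\le\lambda\le1}\big[\Lambda(\lambda,0,P)-\lambda R\big],\qquad E_{\rm r}(R)=\max_{0\le\lambda\le1}\big[\Lambda(\lambda,\lambda)-\lambda R\big].$$

The first is the dependence-testing exponent, which the scheme of [4] attains at high rates. The second is the random coding exponent on the alphabet $\mathcal X$, which is achievable without feedback [8, Ch. 5].

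**Lemma 2.2.**

1. *For $0<\lambda\le1$, the function $s\mapsto\Lambda(\lambda,s,P)$ increases strictly to*
$$\Lambda_Y(\lambda)=-\log\sum_yQ(y)\,e^{-\lambda D(P_{X|Y=y}\|P)}.$$
2. *For each $(\lambda,s)$ there is a distribution $Q'$ such that every mixture $\omega$ of the rows satisfies*
$$\sum_yQ(y)\Big(\frac{\omega(y)}{Q(y)}\Big)^{\alpha}\Big(\frac{Q'(y)}{Q(y)}\Big)^{\frac s{1+s}}\ \ge\ e^{-\Lambda(\lambda,s)/(1+s)}.$$
3. *If $P$ achieves capacity, there is $c_0>0$ such that $\Lambda(\lambda,s)\le\lambda C-c_0\lambda^2$ whenever $s\le1$.*

*Proof.* See the Appendix. ∎

## 3 Main Results

**Theorem 3.1** (Converse). *For every $R>0$,*

$$\overline E(R)\ \le\ E_{\rm pm}(R):=\inf_{s\ge0}\ \max_{0\le\lambda\le1+s}\big[\Lambda(\lambda,s)-\lambda R\big].$$

**Theorem 3.2** (Achievability). *There is $\kappa=\kappa(P,W)>0$ such that for all $R>0$ and $0<\lambda<\frac12$,*

$$\underline E(R)\ \ge\ \min\Big\{\inf_{s\ge0}\Lambda(\lambda,s),\ \Lambda_Y(\lambda),\ \kappa\Big\}-\lambda R .$$

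Now suppose that $P$ achieves capacity and that the rows are linearly independent. Such a $P$ always exists: moving an optimal input along a linear relation among its rows preserves $Q$ and the mutual information, and eventually removes a letter.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(Q)$, and let

$$\mathcal L=\Big\{\sum_xp(x)\,a(x,\cdot)\ :\ \sum_xp(x)=0\Big\}.$$

Let $V_x$ be the variance of $i(x,Y)$ under $W_x$, and let $V=\sum_xP(x)V_x$. Put $w(y)=\mathbb E[i(X,Y)\mid Y=y]-C$, and let $w^\perp$ be the component of $w$ orthogonal to $\mathcal L$.

By linear independence, every $\gamma$ with $\sum_xP(x)\gamma(x)=0$ has the form $\gamma(x)=\mathbb E_xu(Y)$ for a unique $u\in\mathcal L$. Let $h\in\mathcal L$ satisfy $\mathbb E_xh(Y)=(V-V_x)/2$, and define

$$\tau_1=\sqrt{V-\|w^\perp\|^2},\qquad \tau_2=\|h\|.$$

Since $a(x,y)$ depends on $x$ for some $y$, we have

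$$V-\|w\|^2=\mathbb E\operatorname{Var}\big(i(X,Y)\mid Y\big)>0,\tag{2}$$

and so $\tau_1>0$.

**Theorem 3.3** (Optimal exponent). *Suppose that $P$ achieves capacity and that the rows $W_x$ are linearly independent. Then there is $R_0<C$ such that*

$$\underline E(R)=\overline E(R)=E_{\rm pm}(R)\qquad\text{for }R_0<R<C .$$

*Moreover, as $\delta=C-R\downarrow0$,*

$$E_{\rm r}(R)-E_{\rm pm}(R)=\frac{(\tau_1-\tau_2)^2}{2V^3}\,\delta^3+O(\delta^4),\tag{3}$$

$$E_{\rm pm}(R)-E_{\rm dt}(R)=\frac{\tau_1\tau_2+\langle h,w\rangle}{V^3}\,\delta^3+O(\delta^4).\tag{4}$$

*The coefficient in (4) is positive unless all the $V_x$ are equal.*

**Corollary 3.1.** *For a balanced pair, $\overline E(R)\le E_{\rm dt}(R)<E_{\rm r}(R)$ for all $0<R<C$. For $R$ close enough to $C$, also $\underline E(R)=E_{\rm dt}(R)$.*

*Proof.* For a balanced pair, $\Lambda(\lambda,0,P')$ does not depend on $P'$. Lemma 2.2(1) then gives

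$$\inf_s\Lambda(\lambda,s)=\Lambda(\lambda,0)=\Lambda(\lambda,0,P)\le\Lambda_Y(\lambda)\qquad(0\le\lambda\le1),$$

so $E_{\rm pm}=E_{\rm dt}$. For $R<C$, the maximizer $\lambda$ in $E_{\rm dt}(R)$ is positive. Hence $\Lambda(\lambda,0,P)<\Lambda(\lambda,\lambda,P)$, which gives $E_{\rm dt}<E_{\rm r}$. This maximizer tends to $0$ as $R\uparrow C$, so Theorem 3.2 gives the last claim. ∎

**Example 3.1** (BSC). For crossover probability $p$ and a uniform input, no scheme that obeys the principle has an exponent larger than

$$\max_{0\le\lambda\le1}\Big[\lambda(\log2-R)-\log\big(p^{1-\lambda}+(1-p)^{1-\lambda}\big)\Big].$$

For $p=0.1$ and $R\to0$ this is about $0.112$, while random coding without feedback gives about $0.223$. The loss factor is unbounded in general. The displayed bound never exceeds $\log 2$, whereas at any fixed $R<\log2$ the expurgated exponent without feedback [8] tends to infinity as $p\to0$.

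**Example 3.2** (Binary asymmetric channel). For binary inputs and outputs, $w^\perp=0$, and

$$\tau_1^2=V,\qquad \tau_2^2=\frac{(V_1-V_0)^2\,Q(0)Q(1)}{4\,\big(W(1|1)-W(1|0)\big)^2}.$$

Take $W(1|0)=0.01$ and $W(1|1)=0.5$. Then $\tau_1\approx0.49$ and $\tau_2\approx0.13$, so $E_{\rm dt}<E_{\rm pm}<E_{\rm r}$ near capacity. The best matched scheme exceeds the exponent proved in [4], and still loses to a code without feedback.

## 4 The Lower Bound on the Error Probability

We first describe the idea. We tilt the outputs so that the posterior of the message grows at a rate just below $R$, and then bound the probability of the tilted behavior. Two quantities from the mismatch analysis of [1] govern this: the growth rate under a wrong channel, and the penalty term, which is the divergence of the channel minus the divergence of the output. Because the true outputs are exactly i.i.d., the penalty is asymptotically nonnegative. We may therefore add $s$ times the penalty to the cost of the tilt.

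The tilt follows Haroutunian [15]. It is chosen block by block against an averaged output distribution, as in Augustin's method [9]. The final step, from a small posterior to an error, is in the spirit of Poor and Verdú [14].

Interval decoding causes a further difficulty. A message cell with a small posterior may still be decoded if a neighboring cell has a large one. We therefore let the cell that we follow move between blocks, using the selection rule of Ekeland's variational principle [16].

Fix $s\ge0$ and $0<R'<R$, and write $E'=\max_{0\le\lambda\le1+s}[\Lambda(\lambda,s)-\lambda R']\ge0$. Consider any matched scheme, put $N=\lfloor e^{nR}\rfloor$, and pass to the matched code of Lemma 2.1. All estimates below are uniform over schemes.

Let $\ell=\lceil n^{2/3}\rceil$ and $J=\lceil n/\ell\rceil$. Extend the code to length $n'=J\ell=n+o(n)$ by letting every message use the distribution $P$, which leaves the posterior unchanged. Put $r_j=n^{J-j}$, and note that $\log r_0=o(\ell)$.

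Given an initial cell $m_0$ and the outputs, define $m_j$ for $1\le j\le J$ as the smallest maximizer of

$$m\mapsto\pi_{j\ell}(m)\,e^{-|m-m_{j-1}|/r_j}.$$

**Lemma 4.1.** *For large $n$, the following hold:*

1. *$\pi_{j\ell}(m)\le\pi_{j\ell}(m_j)\,e^{|m-m_j|/r_j}$ for all $m$ and all $j\ge0$;*
2. *$\pi_{j\ell}(m_j)\ge\pi_{j\ell}(m_{j-1})$ and $|m_j-m_{j-1}|\le r_{j-1}$ for $j\ge1$.*

*Proof.* Claim 1 holds for $j=0$ because $\pi_0$ is uniform. For $j\ge1$ it follows from maximality and the triangle inequality.

Let $d=|m_j-m_{j-1}|$ and $A=\max|i(x,y)|$. By (1), each posterior changes by a factor of at most $e^{A\ell}$ in one block. Maximality and Claim 1 for $j-1$ give

$$e^{d/r_j}\le\frac{\pi_{j\ell}(m_j)}{\pi_{j\ell}(m_{j-1})}\le e^{2A\ell+d/r_{j-1}}.$$

Hence the ratio is at least $1$, and $d\le 2A\ell\, r_{j-1}/(n-1)\le r_{j-1}$. ∎

Fix $m_0$ and the first $j-1$ output blocks. For a value $\mathbf y\in\mathcal Y^\ell$ of block $j$, put

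$$S_j(\mathbf y)=Q^\ell(\mathbf y)\,\frac{\pi_{j\ell}(m_j)}{\pi_{(j-1)\ell}(m_{j-1})}.$$

By (1) and Lemma 4.1(2), $S_j$ dominates the conditional distribution of the block given $M=m_{j-1}$ and the past. Each one-step conditional of that distribution is a mixture of the rows. Since posteriors are martingales under $Q$, Lemma 4.1 also gives

$$\sum_{\mathbf y}S_j(\mathbf y)\le\sum_{|m-m_{j-1}|\le r_{j-1}}\frac{\pi_{(j-1)\ell}(m)}{\pi_{(j-1)\ell}(m_{j-1})}\le e\,(2r_0+1)=e^{o(\ell)},\tag{5}$$

as well as $|\log(S_j/Q^\ell)|\le A\ell+1$.

Let $\bar Q$ be the average of the product distributions $(Q')^\ell$ over all types $Q'$ of length $\ell$. A sequence is most likely under its own type, so $\bar Q\ge(\ell+1)^{-|\mathcal Y|}(Q')^\ell$ for every distribution $Q'$. For a distribution $T$ on $\mathcal Y^\ell$, define

$$\chi(T)=\mathbb E_T\log\frac{S_j}{Q^\ell},\qquad c(T)=\mathbb E_T\Big[(1+s)\log\frac T{S_j}-s\log\frac{\bar Q}{Q^\ell}\Big].$$

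**Lemma 4.2.** *For large $n$ there is a distribution $T_j$ with $\chi(T_j)\le\ell R'$ and $c(T_j)\le\ell E'+\zeta$, where $\zeta=s|\mathcal Y|\log(\ell+1)$.*

*Proof.* The function $c$ is convex and $\chi$ is linear. By (5) and Jensen's inequality, $\chi(Q^\ell)\le o(\ell)<\ell R'$, so Lagrange duality applies. It suffices to show that for every $\lambda\ge0$,

$$\min_T\big[c(T)+\lambda\chi(T)\big]-\lambda\ell R'\le\ell E'+\zeta .$$

For $\lambda\le1+s$, the Gibbs variational formula shows that the minimum equals

$$-(1+s)\log\sum_{\mathbf y}Q^\ell\Big(\frac{S_j}{Q^\ell}\Big)^{\alpha}\Big(\frac{\bar Q}{Q^\ell}\Big)^{\frac s{1+s}} .$$

Bound $S_j$ below by the block distribution that it dominates, and bound $\bar Q$ below using the $Q'$ of Lemma 2.2(2). Summing over the symbols from last to first and applying that lemma $\ell$ times, we find that the minimum is at most $\ell\Lambda(\lambda,s)+\zeta$.

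For $\lambda>1+s$, take $T=Q^\ell$. Then

$$c(T)+\lambda\big(\chi(T)-\ell R'\big)=(\lambda-1-s)\big(\chi(T)-\ell R'\big)-(1+s)\ell R'+sD(Q^\ell\|\bar Q)\le\zeta .\qquad∎$$

**Proof of Theorem 3.1.** Define a measure $\tilde{\mathbb P}$ by drawing $m_0$ uniformly and then drawing each block from its $T_j$. Evaluating each term at the realized block, put

$$L=\sum_j\log\frac{T_j}{S_j}=\log\frac{\tilde{\mathbb P}(m_0,Y^{n'})}{Q^{n'}(Y^{n'})\,\pi_n(m_J)},\qquad G=\sum_j\log\frac{\bar Q}{Q^\ell}.$$

Note also that $\sum_j\log(S_j/Q^\ell)=\log(N\pi_n(m_J))$. Every summand has conditional second moment $O(\ell^2)$, and $J\ell^2=o(n^2)$. Fix $0<\varepsilon<R-R'$. By Lemma 4.2 and Chebyshev's inequality for martingales, with $\tilde{\mathbb P}$-probability tending to one,

$$\log\big(N\pi_n(m_J)\big)\le n(R'+\varepsilon),\qquad (1+s)L-sG\le n(E'+\varepsilon).\tag{6}$$

Lemma 4.1 gives $|m_J-m_0|\le2r_0$. So for fixed outputs, the map $m_0\mapsto m_J$ is at most $(4r_0+1)$-to-one. The true probability of a pair $(m,y^{n'})$ is $Q^{n'}(y^{n'})\pi_n(m)$. Hence, for every function $\varphi\ge0$,

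$$\tilde{\mathbb E}\big[e^{-L}\varphi(m_J,Y^{n'})\big]\le(4r_0+1)\,\mathbb E\,\varphi(M,Y^{n'}).\tag{7}$$

Take $\varphi=e^G$. The true outputs are i.i.d. $Q$, so $\mathbb Ee^G=1$. Markov's inequality then gives $G\le L+\varepsilon n$ with $\tilde{\mathbb P}$-probability tending to one. Together with (6), this yields

$$L\le n\big(E'+(1+s)\varepsilon\big).$$

Call a cell *weak* if it and its immediate neighbors all have final posterior at most $\frac14$. Since $r_J=1$, Lemma 4.1(1) shows that $m_J$ is weak on the event (6), for large $n$. Taking $\varphi$ in (7) to be the indicator of weakness gives

$$\mathbb P(M\text{ is weak})\ \ge\ \frac{1-o(1)}{4r_0+1}\,e^{-n(E'+(1+s)\varepsilon)}.$$

A decoded interval meets at most two cells, and they are adjacent. If it meets a weak cell, the conditional error probability is at least $\frac12$. Otherwise that probability is at least the total posterior of the weak cells. Therefore

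$$\mathbb P(\Theta_0\notin\Delta_n)\ge\tfrac12\,\mathbb P(M\text{ is weak}).$$

Let $n\to\infty$, then $\varepsilon\downarrow0$ and $R'\uparrow R$, and take the infimum over $s$. ∎

## 5 A Matched Scheme

Matching constrains only the posterior-weighted average of the input distributions. Messages that together carry very little posterior mass may therefore use other distributions. Our scheme gives each message a *credit*, which certifies that it belongs to such a set, and chooses its input distribution according to that credit.

The credit update is a tempered Bayes rule, related to the weights used by Zigangirov [11] and D'yachkov [12]. Exploiting unequal variances $V_x$ through feedback recalls the timid/bold coding of Wagner, Shende and Altuğ [17]. Messages with a large posterior are handled by the cyclic shift of Li and El Gamal [4].

### 5.1 Two Auxiliary Lemmas

Partition the circle $\mathbb R/\mathbb Z$ into arcs of lengths $P(x)$, with letters that have equal rows placed consecutively. Let $\omega_{\theta,\rho}$ be the average of the rows over the arc $[\theta,\theta+\rho]$.

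**Lemma 5.1.** $\displaystyle\ \beta:=\sup_{0<\rho\le1/2}\int_0^1\sum_y\sqrt{Q(y)\,\omega_{\theta,\rho}(y)}\;d\theta<1.$

**Lemma 5.2** (Shapley–Folkman rounding). *For each $m$ in a finite set, let $P_m$ be a distribution on $\mathcal X$, and let $e_m,v_m^1,\dots,v_m^d$ be real functions on $\mathcal X$. There are letters $x_m$ such that $\sum_me_m(x_m)\le\sum_m\mathbb E_{P_m}e_m$ and*

$$\Big|\sum_mv_m^j(x_m)-\sum_m\mathbb E_{P_m}v_m^j\Big|\le2d\,\max_{m,x}|v^j_m(x)|\qquad(1\le j\le d).$$

Both proofs are in the Appendix. We prove Theorem 3.2 with $\kappa=\log\frac2{1+\beta}$.

### 5.2 The Construction

Fix $0<\lambda<\frac12$ and any $\Lambda_0>0$ smaller than the minimum in Theorem 3.2. By Lemma 2.2(1), we can choose $s_1$ with $\Lambda(\lambda,s_1,P)\ge\Lambda_0$. Implied constants below depend only on $P,W,\lambda,s_1$, and $n$ is large.

Let $\sigma(z)$ equal $s_1$ for $z\le\sqrt n$, equal $0$ for $z\ge2\sqrt n$, and be linear in between. For real $z$, put

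$$\phi(z)=\exp\Big(-\int_0^z\sigma\Big),\qquad \phi_0=\min\phi=e^{-\frac32s_1\sqrt n},\qquad K=\phi_0\,e^{-\sqrt n}.$$

There are $N=\lceil e^{nR}\rceil$ messages. Each has a posterior $\pi_m$ and a credit $z_m\in[0,2\sqrt n]$, initially $0$. Its *potential* is

$$\Psi_m=\min\big\{\phi(z_m)\,\pi_m^{1-\lambda},\ \psi(\pi_m)\big\},\qquad \psi(\pi)=\min\Big\{K\sqrt\pi,\ K\sqrt{1-\pi},\ \frac{\phi_0}n(1-\pi)\Big\}.$$

The function $\psi$ is concave, and equals $K\sqrt\pi$ for $\pi\le\frac12$. A message is *light* if $\Psi_m=\phi(z_m)\pi_m^{1-\lambda}$, and *heavy* otherwise. A light message satisfies $\phi_0\pi_m^{1-\lambda}\le K\sqrt{\pi_m}$, and therefore

$$\pi_m\le e^{-2\sqrt n},\qquad \pi_me^{z_m}\le1.\tag{8}$$

Each channel use consists of four steps, which both terminals can compute.

**Step 1 (light messages).** Put $s_m=\sigma(z_m)$ and $\alpha_m=1-\frac\lambda{1+s_m}$. Let $P_m=P$ if $z_m\le\sqrt n$, and otherwise let $P_m$ maximize $\Lambda(\lambda,s_m,\cdot)$. In both cases $\Lambda(\lambda,s_m,P_m)\ge\Lambda_0$. Put $b_m(y)=\sum_xP_m(x)a(x,y)^{\alpha_m}$.

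Assign provisional letters $x_m$ by Lemma 5.2, using

$$e_m(x)=\Psi_m\sum_yQ(y)\,a(x,y)^{\alpha_m}\,b_m(y)^{s_m}$$

and the $|\mathcal X|+|\mathcal Y|$ functions

$$v_m^{x'}(x)=\pi_m\mathbf 1\{x=x'\},\qquad v_m^{y}(x)=\pi_me^{z_m}\,\frac{a(x,y)^{\alpha_m}}{b_m(y)}.$$

Note that $\mathbb E_{P_m}e_m\le e^{-\Lambda_0}\Psi_m$ and $\mathbb E_{P_m}v_m^y=\pi_me^{z_m}$.

**Step 2 (heavy messages).** Tile the circle with one arc per heavy message, with lengths proportional to their posteriors. The provisional input distribution of a heavy message is the distribution of the letters on its arc. Let $\omega_m$ be the resulting output distribution. A message whose arc is longer than $\frac12$ is the *leader*, and the other heavy messages are *followers*. By Lemma 5.1 and averaging, the tiling can be rotated so that

$$\sum_{\text{followers}}\sqrt{\pi_m}\sum_y\sqrt{Q(y)\,\omega_m(y)}\ \le\ \beta\sum_{\text{followers}}\sqrt{\pi_m}.\tag{9}$$

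**Step 3 (exact matching).** Let $\hat P$ be the posterior-weighted average of all the provisional distributions. With probability $1-\frac1n$, the transmitter uses the provisional distribution of its message. With probability $\frac1n$, it uses $\hat P+n(P-\hat P)$. The average input distribution is then exactly $P$.

**Step 4 (update).** After the output $y$, update the posterior by (1). Set the credit of each heavy message to $0$. For each light message, add

$$\log\frac{a(x_m,y)^{\alpha_m-1}}{b_m(y)}$$

to its credit, and clip the result to $[0,2\sqrt n]$.

Since $W$ is positive, the randomization in Step 3 changes each updated posterior only by a factor $1+O(1/n)$.

### 5.3 Proof of Theorem 3.2

**Lemma 5.3.** *At all times up to $n$, we have $Z:=\sum_m\pi_me^{z_m}\le n^2$, and $\hat P+n(P-\hat P)$ is a probability distribution. Thus the code is well defined and matched.*

*Proof.* Suppose that $Z\le n^2$. The messages with $z_m>\sqrt n$ then have total posterior at most $n^2e^{-\sqrt n}$. All other light messages have $P_m=P$, and the heavy messages average exactly to $P$. Lemma 5.2 and (8) give $\hat P-P=O(n^2e^{-\sqrt n})$, so Step 3 is legitimate.

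Before clipping, the light messages contribute to the next value of $Z$ the amount

$$\big(1+O(\tfrac1n)\big)\sum_mv^y_m(x_m)\le\big(1+O(\tfrac1n)\big)\big(Z+O(1)\big),$$

again by Lemma 5.2 and (8). Clipping and resetting add at most $1$. So the next value is at most $(1+c_1/n)Z+c_1$ for a constant $c_1$. Initially $Z=1$, and induction gives $Z\le e^{c_1}(1+c_1n)\le n^2$. ∎

**Lemma 5.4.** *Let $\Phi=\sum_m\Psi_m$, and let $\Phi'$ be its value after one channel use. Given the past,*

$$\mathbb E\,\Phi'\le\big(1+O(n^{-1/2})\big)e^{-\Lambda_0}\,\Phi .$$

*Proof.* Write $\Phi=\Phi_1+\Phi_2+\Phi_3$ for the contributions of the light messages, the followers and the leader. The next output has distribution $Q$. We bound the next potential of each group.

For a light message, the credit increment is bounded and $\sigma$ is $O(n^{-1/2})$-Lipschitz. Clipping does not increase $\phi$. Up to a factor $1+O(n^{-1/2})$, its next potential is therefore at most

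$$\Psi_m\,a(x_m,y)^{1-\lambda}\Big(\frac{a(x_m,y)^{\alpha_m-1}}{b_m(y)}\Big)^{-s_m}=\Psi_m\,a(x_m,y)^{\alpha_m}\,b_m(y)^{s_m}.$$

The mean of the right side is $e_m(x_m)$, and $\sum_me_m(x_m)\le e^{-\Lambda_0}\Phi_1$ by Step 1.

A follower has $\pi_m\le\frac12$, so $\Psi_m=K\sqrt{\pi_m}$. By (9), the followers contribute at most $(1+O(1/n))\beta\Phi_2$ in the mean.

The leader contributes at most $\Phi_3$ in the mean, because $\psi$ is concave and its posterior is a martingale. To absorb this term, let $\Pi_1$ and $\Pi_2$ be the total posteriors of the light messages and of the followers. The function $t\mapsto\min\{K\sqrt t,\phi_0t/n\}$ is subadditive, and the leader's posterior is $1-\Pi_1-\Pi_2$. Hence

$$\Phi_3\le\frac{\phi_0\Pi_1}n+K\sqrt{\Pi_2}\le\frac{\Phi_1}n+\Phi_2 .$$

It follows that

$$\beta\Phi_2+\Phi_3\le\big(\beta+1-e^{-\Lambda_0}\big)\Phi_2+e^{-\Lambda_0}\Phi_3+\frac{\Phi_1}n.$$

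Finally, $\Lambda_0\le\kappa$ means exactly that $\beta+1-e^{-\Lambda_0}\le e^{-\Lambda_0}$. ∎

Initially $\Phi\le N^\lambda$. Decode a message with the largest posterior. Every other message has $\pi_m\le\frac12$, and hence $\Psi_m\ge K\pi_m$. By Lemma 5.4, the error probability is at most

$$K^{-1}N^\lambda e^{-n\Lambda_0+O(\sqrt n)}=e^{-n(\Lambda_0-\lambda R)+O(\sqrt n)}.$$

Lemma 2.1 turns this code into a matched scheme, whose decoded interval is a cell of length $1/N\le e^{-nR}$. Letting $\Lambda_0$ increase to the minimum proves Theorem 3.2. ∎

## 6 Rates near Capacity

In this section $P$ achieves capacity and the rows are linearly independent. The two bounds meet once $\Lambda(\lambda,s)-\lambda R$ has a saddle point at which the terms $\Lambda_Y$ and $\kappa$ are inactive. We find one by a local expansion.

Call an integer $d\ge2$ *admissible* if, for some $\gamma_d$ and all $x$,

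$$\mathbb E_x\,a(x,Y)^{-\lambda}=\mathbb E\,a(X,Y)^{-\lambda}-\lambda^d\gamma_d(x)+O(\lambda^{d+1}).$$

Then $\sum_xP(x)\gamma_d(x)=0$, so there is $h_d\in\mathcal L$ with $\mathbb E_xh_d(Y)=\gamma_d(x)$. The value $d=2$ is always admissible, with $h_2=h$. If the pair is not balanced, some admissible $d$ has $h_d\ne0$.

**Lemma 6.1.** *Let $d$ be admissible.*

1. *For each compact interval $\mathcal T\subset(0,\infty)$ there is a function $f$, analytic near $\{0\}\times\mathcal T$, such that for $t\in\mathcal T$ and small $\lambda>0$,*
$$\Lambda(\lambda,t\lambda^{d-1})=\Lambda(\lambda,0,P)+\lambda^{d+1}f(\lambda,t),\qquad f(0,t)=\langle h_d,w\rangle+\frac{t\,\tau_1^2}2+\frac{\|h_d\|^2}{2t}.$$
2. *Suppose $h_d\neq0$. For small $\lambda>0$, the function $\Lambda(\lambda,\cdot)$ attains its minimum over $[0,\infty)$ at $s(\lambda)=t(\lambda)\lambda^{d-1}$, where $t(\cdot)$ is analytic and $t(0)=\|h_d\|/\tau_1$. This minimum is at most $\Lambda_Y(\lambda)$.*

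*Proof.* Write $P'=P+\lambda p$ with $\sum_xp(x)=0$, and put $u=\sum_xp(x)a(x,\cdot)$. By linear independence, $p\mapsto u$ is a bijection onto $\mathcal L$. Put $\nu=\lambda/(1+s)$ and $\bar\imath=i-C$. Locally uniformly in $s$ and $u$,

$$e^{\nu C}\sum_xP'(x)a(x,y)^\alpha=1+\lambda u(y)-\nu w(y)+\frac{\nu^2}2\mathbb E[\bar\imath^{\,2}|Y=y]-\lambda\nu\sum_xp(x)a(x,y)\bar\imath(x,y)+O(\lambda^3).$$

The functions $u$ and $w$ and the last sum all have mean zero under $Q$. Raising to the power $1+s$ and averaging gives

$$\Lambda(\lambda,s,P')=\lambda C+\lambda^2H(\lambda,s,u),\qquad H(0,s,u)=-\frac{V+s\,\|(1+s)u-w\|^2}{2(1+s)},$$

with $H$ analytic. In particular, $\partial_sH(0,0,u)=\frac12(V-\|u-w\|^2)$. At $s=0$, admissibility gives

$$\Lambda(\lambda,0,P')=\Lambda(\lambda,0,P)+\lambda^{d+1}\langle h_d,u\rangle+O(\lambda^{d+2}).$$

Combining these two facts, there is an analytic $F$ with

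$$\Lambda(\lambda,t\lambda^{d-1},P')=\Lambda(\lambda,0,P)+\lambda^{d+1}F(\lambda,t,u),\qquad F(0,t,u)=\langle h_d,u\rangle+\frac t2\big(V-\|u-w\|^2\big).\tag{10}$$

For $t>0$, the function $F(0,t,\cdot)$ has a nondegenerate maximum on $\mathcal L$ at $u=w-w^\perp+h_d/t$, and its value there is the stated $f(0,t)$. By the implicit function theorem, this critical point continues analytically to small $\lambda$, for $t\in\mathcal T$. Since $e^{-\Lambda(\lambda,s,P')}$ is convex in $P'$, the critical point maximizes $\Lambda$ over all $P'$. This proves Claim 1.

For Claim 2, let $f^*=\langle h_d,w\rangle+\tau_1\|h_d\|$ be the minimum of $f(0,\cdot)$, attained at $t^*=\|h_d\|/\tau_1$. We first exclude small and large $t$.

Choose $u_0\in\mathcal L$ with $\langle h_d,u_0\rangle>f^*+2$, and then $0<t_1<t^*$ with $F(0,t,u_0)>f^*+1$ on $[0,t_1]$. By (10), no $t\le t_1$ is a minimizer when $\lambda$ is small.

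By (2), there is $t_2>t^*$ with $F(0,t_2,0)>f^*+1$. By Lemma 2.2(1), both $\Lambda_Y(\lambda)$ and every $\Lambda(\lambda,s)$ with $s\ge t_2\lambda^{d-1}$ are at least

$$\Lambda(\lambda,t_2\lambda^{d-1},P)\ \ge\ \Lambda(\lambda,0,P)+\lambda^{d+1}(f^*+1)$$

for small $\lambda$. This excludes $t\ge t_2$ and gives the comparison with $\Lambda_Y$.

On $[t_1,t_2]$ we have $\partial_t^2f>0$ for small $\lambda$, and the implicit function theorem supplies $t(\lambda)$. ∎

**Proof of Theorem 3.3.** Let $\delta=C-R$ be small, and let $s\le1$. For small $\lambda$,

$$\Lambda(\lambda,s)\ge\Lambda(\lambda,0,P)=\lambda C-\tfrac12V\lambda^2+O(\lambda^3).$$

So the maximum of $\Lambda(\lambda,s)-\lambda R$ is at least $\delta^2/(3V)$. By Lemma 2.2(3), every maximizer lies in

$$I_\delta=\Big[\frac\delta{3V},\ \frac\delta{c_0}\Big].$$

The same reasoning places the maximizers for $E_{\rm r}$ and $E_{\rm dt}$ in $I_\delta$.

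For a balanced pair, the first assertion was proved in Corollary 3.1. Otherwise take an admissible $d$ with $h_d\ne0$. For $\lambda,\lambda'\in I_\delta$, the ratio $t=s(\lambda')/\lambda^{d-1}$ stays in a fixed compact subset of $(0,\infty)$. Differentiating the identity of Lemma 6.1(1) twice at fixed $s=s(\lambda')$ gives

$$\partial_\lambda^2\Lambda(\lambda,s)=-V+O(\delta)<0 .$$

Hence $\Lambda(\lambda,s(\lambda'))-\lambda R$ has a unique maximizer, which lies in $I_\delta$ and depends continuously on $\lambda'$. This map of $I_\delta$ into itself has a fixed point $\lambda^*$. Therefore

$$\overline E(R)\le E_{\rm pm}(R)\le\Lambda\big(\lambda^*,s(\lambda^*)\big)-\lambda^*R=\min_s\Lambda(\lambda^*,s)-\lambda^*R\le\underline E(R).$$

The last step is Theorem 3.2. It applies because $\lambda^*<\frac12$ and $\min_s\Lambda(\lambda^*,s)\le\lambda^*C\le\kappa$ for small $\delta$, and because Lemma 6.1(2) handles $\Lambda_Y$. All the quantities in the display are thus equal. In both cases we have also shown that

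$$E_{\rm pm}(R)=\max_{\lambda\in I_\delta}\Big[\min_s\Lambda(\lambda,s)-\lambda R\Big].$$

For the expansions, Lemma 6.1 gives

$$\Lambda(\lambda,\lambda)=\Lambda(\lambda,0,P)+\lambda^3\Big(\langle h,w\rangle+\frac{\tau_1^2+\tau_2^2}2\Big)+O(\lambda^4),$$

$$\min_s\Lambda(\lambda,s)=\Lambda(\lambda,0,P)+\lambda^3\big(\langle h,w\rangle+\tau_1\tau_2\big)+O(\lambda^4).$$

The second line also holds when $h=0$, since then either the pair is balanced or Claim 2 applies with $d\ge3$. Adding $c\lambda^3+O(\lambda^4)$ to $\Lambda(\lambda,0,P)$ changes the maximum over $I_\delta$ by $c(\delta/V)^3+O(\delta^4)$. This proves (3) and (4).

Finally, (2) gives $\|w-w^\perp\|<\tau_1$. So $|\langle h,w\rangle|<\tau_1\tau_2$ whenever $h\ne0$, which is the case unless all the $V_x$ are equal. ∎

## 7 Discussion

Under the hypotheses of Theorem 3.3, $P$ is the unique optimal input on $\mathcal X$. A scheme over this alphabet is then matched up to time $n$ exactly when $I(\Theta_0;Y^n)=nC$. The theorem therefore gives, at high rates, the cost in reliability of conveying the full capacity in every channel use. When $\tau_1\ne\tau_2$, no scheme that obeys the principle reaches the sphere-packing exponent near capacity. A positive answer to the question in [4] must then give up exact matching.

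The results have several limits. Exactness is proved only above a rate $R_0$, which we have not estimated. When $\tau_1=\tau_2$, we do not decide whether a loss of higher order remains. Positivity of $W$ cannot simply be dropped from the converse, since a matched scheme makes no errors over a noiseless binary channel. The converse also says nothing about variable-length transmission, where related schemes perform very differently [18].

The scheme of Section 5 depends on $n$ and $R$, and as described it tracks every message separately. Theorem 3.1 bounds the exponent of every horizon-free variant in [1]. Whether one of those variants attains the bound on a general asymmetric channel remains open.

## Appendix: Auxiliary Proofs

**Proof of Lemma 2.1.** A fixed function of a variable independent of $Y^{k-1}$ is itself independent of $Y^{k-1}$, so the principle implies matching.

Conversely, number the letters by integers and put $U=X_k+F(\Theta_0)$, where $F$ is the conditional c.d.f. of $\Theta_0$ given $(X_k,Y^{k-1})$. This conditional distribution has a density, so $F(\Theta_0)$ is uniform and independent of $(X_k,Y^{k-1})$. For a matched scheme, $U$ is therefore independent of $Y^{k-1}$. Almost surely, $X_k=\lfloor U\rfloor$ and $(U,Y^{k-1})$ determines $\Theta_0$.

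For Claim 2, given a scheme, let $p_k$ be the conditional distribution of $X_k$ given $(M,Y^{k-1})$. Given a code, split the binary digits of the fractional part of $N\Theta_0$ into independent uniform variables, and use them as the private randomness. Both constructions preserve the conditional distribution of $X_k$ given $(M,Y^{k-1})$. They therefore preserve matching and the distribution of $(M,Y^n)$. ∎

**Proof of Lemma 2.2.**

(1) For $P'=P$, the bracket raised to the power $1+s$ equals

$$\Big(\mathbb E\big[(a(X,y)^{-\lambda})^{1/(1+s)}\mid Y=y\big]\Big)^{1+s}.$$

This is a power mean of order $1/(1+s)$. It decreases to the geometric mean $e^{-\lambda D(P_{X|Y=y}\|P)}$. The decrease is strict for each $y$ at which $a(\cdot,y)$ is not constant, and such a $y$ exists.

(2) Let $P'$ be a maximizer, let $\Lambda=\Lambda(\lambda,s)$, and put $b(y)=\sum_xP'(x)a(x,y)^\alpha$. The derivative of $\sum_yQb^{1+s}$ from $P'$ toward any letter $x$ is nonnegative. Hence

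$$\sum_yQ(y)\,a(x,y)^\alpha\, b(y)^s\ge e^{-\Lambda}.$$

With $Q'=e^{\Lambda}Qb^{1+s}$, this is the claim for $\omega=W_x$. It extends to mixtures because $t\mapsto t^\alpha$ is concave.

(3) Put $\nu=\lambda/(1+s)\in[0,1]$. By Jensen's inequality, $\sum_yQb^{1+s}\ge(\sum_yQb)^{1+s}$, and so

$$\Lambda(\lambda,s)\le(1+s)\max_x\big[-\log\mathbb E_x\,e^{-\nu\, i(x,Y)}\big].$$

Each bracket vanishes at $\nu=0$ and has slope $C$ there. It is strongly concave on $[0,1]$, because $i(x,\cdot)$ is not constant when $D(W_x\|Q)=C>0$ and $W$ is positive. Since $1+s\le2$, the claim follows. ∎

**Proof of Lemma 5.1.** The integral is at most $1$ and is continuous in $\rho$. As $\rho\downarrow0$, it tends to $\sum_xP(x)\sum_y\sqrt{Q(y)W(y|x)}$, which is less than $1$ because $I(X;Y)>0$.

If the integral equalled $1$ at some $\rho\in(0,\frac12]$, then $\omega_{\theta,\rho}=Q$ for all $\theta$. Differentiating in $\theta$, the assignment of rows to points of the circle would be a.e. invariant under rotation by $\rho$. This is impossible, because each distinct row occupies a single proper arc. ∎

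**Proof of Lemma 5.2.** Consider the polytope of families of distributions $(p_m)$ satisfying $\sum_m\mathbb E_{p_m}v^j_m=\sum_m\mathbb E_{P_m}v^j_m$ for all $j$. It contains $(P_m)$. Minimize $\sum_m\mathbb E_{p_m}e_m$ over it, and take a minimizing vertex.

The number of nonzero coordinates of a vertex is at most the number of equality constraints, which is $d$ plus the number of indices $m$. So all but at most $d$ of the $p_m$ are point masses. Replace each remaining $p_m$ by a letter that minimizes $e_m$. This does not increase the objective, and it changes the $j$-th sum by at most $2d\max_{m,x}|v^j_m(x)|$. ∎
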